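# A Sharp Capacity Threshold for Truthful Online Procurement from Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract—** Zhou, Li and Wu proposed an online auction for buying energy from batteries, with a stated competitive ratio of about 2 and with truthfulness defined slot by slot. We ask what can be achieved when truthfulness must hold over the whole horizon. We study unit bids with costs in $[1,\theta]$, a demand of $D$ units in each of $T$ slots, and at least $(D+1)(T+2)$ batteries, each holding $\rho T$ units. There is a sharp threshold at $\rho^*=D/(D+1)$. For fixed $\rho<\rho^*$, every truthful auction, randomized or not, has ratio $\Omega(\theta)$, even on inputs where buying the cheapest bids uses each battery at most once. For $\rho>\rho^*$, we construct a randomized, universally truthful auction whose ratio, as $T\to\infty$, is at most an explicit constant $R_D(\rho)$ against offline schedules that use each battery a bounded number of times. As $\theta\to\infty$, this constant is exactly optimal for $D=1$, and optimal up to an additive $4/27$ for every $D$. For $D=1$, the optimal ratio falls to 2 when batteries last about 55.3% of the horizon.

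## I. INTRODUCTION

A grid that is short of power can buy it from batteries through a sequence of reverse auctions. These auctions are coupled, because energy sold now cannot be sold later. Zhou, Li and Wu [1] handle the coupling by inflating an agent's bids as its battery drains. For one bid per agent and slot, they state a competitive ratio of $2\gamma/(\gamma-1)$, where $\gamma$ is the ratio of battery capacity to bid size.

Their definition of truthfulness compares utilities within one slot. A battery owner cares about the whole day, and may overbid in the morning to obtain a better sale in the evening. It is natural to ask whether a constant ratio survives when such deviations must also be unprofitable, at least if batteries are large.

We show that they must be extremely large. Suppose each slot needs $D$ unit bids. A ratio independent of the cost spread $\theta$ then requires batteries that can supply in more than a $D/(D+1)$ fraction of *all* slots. This holds for every horizon length, and on inputs where the greedy schedule is optimal and uses no battery twice.

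The cause is that a truthful online auction essentially cannot let an agent's award depend on that agent's own earlier bids. It must therefore set aside capacity for every *offer* it makes, including offers that are declined. If $D+1$ cheap agents may appear in a slot, at least $D$ of them need offers. By symmetry, an agent that sees $D$ cheap rivals needs an offer with probability $D/(D+1)$.

The threshold is tight. Above it, we design an auction that shortlists the $D+1$ cheapest agents and drops one at random, with probabilities controlled by the earlier bids of agents outside the shortlist. Over long horizons it has a constant ratio against schedules that use each battery a bounded number of times. Some restriction on the benchmark is necessary even without incentives (Sec. III-B). A second lower bound, in which one agent is persistently the runner-up, matches the constant for large $\theta$: exactly when $D=1$, and within $4/27$ otherwise.

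Sec. II discusses earlier work, and Sec. III gives the model and main theorem. Sec. IV proves the lower bounds, and Sec. V presents the auction. Sec. VI gives numerical consequences, and Sec. VII concludes.

## II. RELATED WORK

Several impossibility results are known for selling items that arrive online. Babaioff *et al.* [2] study identical items with immediate payments. Devanur *et al.* [3] show that deterministic truthful, individually rational auctions have no finite welfare ratio for two unit-demand bidders and two items. Feldman *et al.* [4] separate myopic from non-myopic buyers in online matching. These works concern unit-demand buyers. We ask how much capacity restores a constant ratio, and our main lower bounds allow truthfulness in expectation and deferred payments. We know of no earlier capacity threshold or optimal ratio for this problem.

Aleksandrov and Walsh [5] prove that strategy-proof non-wasteful mechanisms for online fair division without money are memoryless. Our Lemma 2 is an analogue with payments, proved by the standard envelope argument [6]. Our use of symmetric competitors resembles lower bounds for task-independent scheduling mechanisms [7]. Yin *et al.* [8] and Dai *et al.* [9] study strategic agents under long-term constraints with stochastic values, whereas our costs are adversarial.

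Our auction uses two established ideas: bid-independent prices [10], and multiplicative updates of a dual variable [11]. Comparing with an offline schedule of smaller capacity follows Kalyanasundaram and Pruhs [12].

## III. SYSTEM MODEL AND PRELIMINARIES

### A. System Model

We use the model of [1] with one unit-size bid per agent and slot. There are $T$ slots, each with integer demand $D\ge1$, and $M$ agents, each with integer capacity $\gamma\ge1$. Throughout, $M\ge(D+1)(T+2)$. Agent $m$ has a private cost $c_m^t\in[1,\theta]$ in slot $t$, where $\theta>1$. The offline problem is

$$\text{minimize }\sum_{t,m}c_m^tx_m^t\quad\text{subject to}\quad\sum_m x_m^t\ge D\ \ \forall t,\qquad\sum_t x_m^t\le\gamma\ \ \forall m,\qquad x_m^t\in\{0,1\}.\tag{1}$$

An online auction chooses the awards of slot $t$ from the bids in slots $1,\dots,t$, possibly at random. It must satisfy the constraints of (1) on every bid profile. It pays agent $m$ a total of $P_m$.

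**Definition 1.** (Truthfulness) An auction is *truthful* if, for every agent $m$ and all fixed bid sequences of the others, reporting $c_m$ maximizes $\mathbb E[P_m-\sum_tc_m^tx_m^t]$ over all bid sequences in $[1,\theta]^T$. It is *universally truthful* if this holds for every outcome of its random choices.

### B. Benchmarks

**Definition 2.** (Competitive ratio) For an integer $\kappa\ge1$, let $\mathrm{OPT}_\kappa$ be the optimum of (1) with capacity $\kappa$ in place of $\gamma$. The *ratio against $\mathrm{OPT}_\kappa$* is the supremum, over profiles, of expected social cost divided by $\mathrm{OPT}_\kappa$.

**Definition 3.** (Easy profile) A profile is *easy* if buying the $D$ cheapest bids in every slot, with any tie-breaking, uses no agent twice.

All the benchmarks $\mathrm{OPT}_\kappa$ coincide on easy profiles. A lower bound on easy profiles therefore holds against every one of them, including the optimum of (1).

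For upper bounds we keep $\kappa$ fixed as $T$ grows. Two observations explain this choice.

First, $\mathrm{OPT}_\gamma$ is out of reach even without incentives. Let $T/2\le\gamma<T$. Give $2D$ agents cost 1 in the first $T-\gamma$ slots. Afterwards, give cost 1 only to the $D$ of them that supplied the most in expectation. All other costs are $\theta$. Then $\mathrm{OPT}_\gamma=DT$, while the online algorithm buys at least $D(T-\gamma)/2$ units at cost $\theta$ in expectation.

Second, for fixed $\kappa$ only incentives stand in the way. Buy the $D$ cheapest bids from nonempty batteries and pay the next lowest such bid. This is truthful slot by slot. At most $DT/\gamma$ batteries become empty, and $\mathrm{OPT}_\kappa$ buys at most $\kappa$ units from each. Since $\mathrm{OPT}_\kappa\ge DT$, the ratio is at most $1+\theta\kappa/\gamma$. This tends to 1 whenever $\gamma\to\infty$.

### C. The Main Result

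For a finite sequence $d=(d_1,\dots,d_n)$ of positive reals, possibly empty, put $w_i=d_1\cdots d_i$ and $e_i=d_1+\dots+d_i$, with $w_0=1$ and $e_0=0$. For $s\ge0$ define

$$\zeta_d(s)=\sum_{i=0}^n w_i(s-e_i),\qquad \zeta(s)=\sup_d\zeta_d(s).$$

**Lemma 1.** The function $\zeta$ is convex, continuous and strictly increasing, and

$$s+\frac{s^2}{4}\le\zeta(s)\le\sum_{k\ge1}\Big(\frac sk\Big)^k,\tag{2}$$

$$\zeta(s)\ge s+v\,\zeta(s-v)\qquad(0\le v\le s).\tag{3}$$

Moreover, $\zeta(s)/s$ increases strictly from 1 to $\infty$ on $(0,\infty)$.

*Proof:* The sequence $d=(s/2)$ gives the lower bound in (2). A positive term $w_i(s-e_i)$ is a product of $i+1$ positive numbers with sum $s$, so the AM–GM inequality gives the upper bound.

Each $\zeta_d$ is affine with slope at least 1. Hence $\zeta$ is convex and strictly increasing. Continuity follows from convexity, and from (2) at 0. Prepending $v$ to a sequence gives (3).

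Since $\zeta(0)=0$, convexity makes $\zeta(s)/s$ nondecreasing, and (2) gives its limits. If it were constant on an interval, $\zeta$ would be linear near 0, contradicting (2). □

Let $\rho^*=D/(D+1)$. For $\rho\in(\rho^*,1)$, write $\sigma=1-\rho$, so that $(D+1)\sigma<1$. Let $s>0$ be the unique solution of

$$\frac{\zeta(s)}{s}=\frac1{(D+1)\sigma},$$

and define

$$R_D(\rho)=1+\frac{D\sigma}{s},\qquad L_D(\rho)=1+\frac{D\sigma^2}{4(\rho-\rho^*)}.$$

By Lemma 1, $R_D$ is continuous and strictly decreasing.

**Theorem 1.** Fix $D\ge1$, $\rho\in(0,1)$ and $\varepsilon>0$.

(a) If $\rho<\rho^*$, then for every $T$ and $\gamma\le\rho T$, every truthful auction has ratio at least
$$1+\big(1-\sqrt{\rho/\rho^*}\big)^2(\theta-1)$$
on easy profiles.

(b) If $\rho>\rho^*$, there is $\theta_0=\theta_0(D,\rho,\varepsilon)$ such that, for all $\theta\ge\theta_0$, all $T$ and all $\gamma\le\rho T$, every truthful auction has ratio at least $L_D(\rho)-\varepsilon$ on easy profiles. Here $L_D(\rho)\ge R_D(\rho)-4/27$. For $D=1$, the ratio is at least $R_1(\rho)-\varepsilon$.

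(c) If $\rho>\rho^*$, then for every $\theta$ and $\kappa$, all sufficiently large $T$ and all $\gamma\ge\rho T$, some universally truthful, individually rational auction has ratio at most $R_D(\rho)+\varepsilon$ against $\mathrm{OPT}_\kappa$ on all profiles.

Since $L_D(\rho)\to\infty$ as $\rho\downarrow\rho^*$, part (b) also excludes a ratio independent of $\theta$ at the threshold itself.

## IV. THE LOWER BOUNDS

In this section $x_m^t$ denotes the *expected* award. Secs. IV-A to IV-C use only expectations, so they also apply to divisible awards and to constraints that hold only in expectation.

### A. Offers Consume Capacity

**Lemma 2.** Fix a truthful online auction, an agent, and the bids of all other agents. If two bid sequences $c,c'$ of this agent satisfy $c^t>c'^t$, then $x^t(c)\le x^t(c')$, whatever their other coordinates are.

*Proof:* Let $U(c)$ be the expected utility of a truthful agent with costs $c$. Suppose first that $c$ and $c'$ differ only in coordinate $\tau$, where they equal $v$ and $v'<v$. The two incentive constraints give

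$$(v-v')\,x^\tau(c)\le U(c')-U(c)\le(v-v')\,x^\tau(c').\tag{4}$$

Thus $x^\tau$ is monotone in this coordinate. Subdividing $[v',v]$ shows that $U(c')-U(c)$ is the integral of $x^\tau$ over that interval. The auction is online, so this difference does not depend on coordinates after $\tau$.

Now write a sequence as $(p,v,q)$, where $v$ is coordinate $t$. Changing a prefix $p$ to $p'$ one coordinate at a time shows that $U(p,v,q)-U(p',v,q)$ does not depend on $v$. For $v>v'$, (4) then gives

$$\begin{aligned}(v-v')\,x^t(p,v)&\le U(p,v',q)-U(p,v,q)\\&=U(p',v',q)-U(p',v,q)\le(v-v')\,x^t(p',v').\qquad\square\end{aligned}$$

Define the *offer* $y_m^t$ as the expected award of agent $m$ in slot $t$ when it bids 1 in every slot. It depends only on the other agents' bids up to slot $t$. Lemma 2 and the capacity constraint give

$$x_m^t\le y_m^t\ \text{ whenever }c_m^t>1,\qquad\sum_t y_m^t\le\gamma.\tag{5}$$

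### B. Below the Threshold

A *pattern* is a multiset of $D$ or $D+1$ costs in $(1,\theta)$. Given a finitely supported distribution over patterns, construct a random profile as follows.

1. Choose distinct agents uniformly at random to fill $D+1$ numbered roles for each slot, and one further role, the *outsider* $u$.
2. Independently draw a pattern for each slot. In that slot, its role holders bid the pattern's costs in nondecreasing order. If the pattern has size $D$, the last holder bids $\theta$.
3. Set all remaining bids to $\theta$.

Every resulting profile is easy. By an *average under a pattern*, we mean an expectation at a uniformly random slot, conditional on that slot having that pattern.

For a pattern $A$ of size $D$, let $1-z(A)$ be the average offer to $u$ under $A$. For a pattern $S$ of size $D+1$, let $X_j(S)$ be the average award of its $j$th role holder, and let $S_{-j}$ be $S$ without its $j$th cost. In our distributions, every $S_{-j}$ to which we apply $z$ has positive probability.

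**Lemma 3.** If the auction is truthful and $\gamma\le\rho T$, then

$$X_j(S)\le1-z(S_{-j}),\qquad\sum_{|A|=D}\Pr[A]\,(1-z(A))\le\rho.$$

*Proof:* Before slot $t$, the outsider and the $D+1$ role holders of slot $t$ have all bid $\theta$. Conditional on the earlier bids, their identities are exchangeable. An offer ignores the agent's own bids. Therefore the offer to holder $j$ under $S$ has the same distribution as the offer to $u$ under $S_{-j}$. The first part of (5) now gives the first inequality.

For the second, take expectations in $\sum_t y_u^t\le\rho T$ and discard the terms for patterns of size $D+1$. □

*Proof of Theorem 1(a):* Put $\beta=\sqrt{\rho/\rho^*}$ and fix $a\in(1,\theta)$. The pattern consists of $D$ copies of $a$ with probability $\beta$, and of $D+1$ copies otherwise.

By Lemma 3, each holder in the larger pattern has average award at most $\rho/\beta$. Together they supply at most $(D+1)\rho/\beta=D\beta$. Agents bidding $\theta$ therefore supply at least $D(1-\beta)$ on average under this pattern. The expected social cost is at least
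$$DT\big(a+(1-\beta)^2(\theta-a)\big),$$
while the optimum is always $DTa$. Let $a\downarrow1$. □

### C. Above the Threshold

Above the threshold, an auction can replace a cheap agent that lacks an offer by the runner-up. By Lemma 2, it must keep doing so even when the same agent is the runner-up again and again. The next lemma exploits this.

**Lemma 4.** Let $\rho\in(\rho^*,1)$, and let $d$ have length $n\ge1$, where $D=1$ or $n=1$. Suppose $\hat s>0$ satisfies

$$\zeta_d(\hat s)\ge\frac{\hat s}{(D+1)\sigma}.\tag{6}$$

For every $\varepsilon>0$ and all sufficiently large $\theta$, uniformly in $T$ and $M$, every truthful auction with $\gamma\le\rho T$ has ratio at least $1+D\sigma/\hat s-\varepsilon$ on easy profiles.

*Proof:* Let $R$ be the auction's ratio on easy profiles. We may assume $R\le\bar R:=1+D\sigma/\hat s$. Fix $\nu\in(0,1)$, and for $0\le i\le n$ set

$$\mu_i=\frac{w_i}{w_0+\dots+w_n},\qquad a_i=2+\frac{e_i}{\nu}.$$

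Take $\theta>a_n$. Let $A_i$ consist of $a_i$ and $D-1$ copies of $a_0$. Let $S_0$ be $A_0$ with another $a_0$ added. For $i\ge1$, let $S_i$ be $A_{i-1}$ with $a_i$ added. Give $A_i$ probability $(1-\nu)\mu_i$, and give $S_i$ probability $\nu/(n+1)$. Write

$$z_i=z(A_i),\qquad r_i=X_{D+1}(S_i),\qquad\xi=\frac{\bar RDa_n(n+1)}{\nu\theta}.$$

*Claim 1:* We have
$$\sum_{i=1}^n\mu_ir_i\ge B:=D\Big(1-\frac{\rho}{1-\nu}-\frac{\mu_0}{D+1}\Big)-2\xi.$$

*Proof of Claim 1:* The expected cost per slot is at most $\bar RDa_n$. Hence, under each $S_i$, agents bidding $\theta$ supply at most $\xi$ on average.

Because $D=1$ or $n=1$, deleting any one of the first $D$ costs of $S_i$ leaves $A_i$. Lemma 3 and the demand constraint give
$$r_i\ge D-\xi-D(1-z_i)=Dz_i-\xi.$$
Lemma 3 also gives $r_0\le1-z_0$, so $z_0\le(1+\xi)/(D+1)$. Finally, it gives $\sum_{i=0}^n\mu_iz_i\ge1-\rho/(1-\nu)$. These three bounds imply the claim. □

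Now change only the outsider's bids. In every slot with pattern $A_{i-1}$, where $1\le i\le n$, let $u$ bid
$$b_i=a_{i-1}+(1-\nu)\,d_i/\nu.$$
We have $a_{i-1}<b_i<a_i$. Thus $u$ is never among the $D$ cheapest, the profile remains easy, and its optimum is unchanged.

*Claim 2:* On the modified profiles, the expected cost per slot exceeds the expected optimum per slot by at least $(1-\nu)^2B/\nu$.

*Proof of Claim 2:* Consider a slot with pattern $A_{i-1}$. By Lemma 2, the award of $u$ is at least what it would receive by bidding $\theta$ in all earlier slots and $a_i$ in this one. Exchanging $u$ with the slot's last role holder shows that the average of the latter award is $r_i$.

In any slot, let $c_{(D)}$ be the $D$th smallest cost. Write the slot's cost as
$$c_{(D)}\sum_mx_m+\sum_m(c_m-c_{(D)})x_m.$$
Since $\sum_mx_m\ge D$ and $0\le x_m\le1$, this is at least the sum of the $D$ smallest costs plus $(c_u-c_{(D)})x_u$. The expected excess per slot is therefore at least

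$$\sum_{i=1}^n(1-\nu)\mu_{i-1}\cdot\frac{(1-\nu)d_i}{\nu}\cdot r_i.$$

Now use $\mu_{i-1}d_i=\mu_i$ and Claim 1. □

The expected optimum per slot is at most $2D+e_n+\nu^{-1}\sum_i\mu_ie_i$. Consequently,

$$R-1\ge\frac{(1-\nu)^2B}{\sum_i\mu_ie_i+\nu(2D+e_n)}.$$

The right side does not involve $T$ or $M$. Letting first $\theta\to\infty$ and then $\nu\to0$, it tends to

$$\frac{D\big(\sigma-\mu_0/(D+1)\big)}{\sum_i\mu_ie_i}.$$

Dividing (6) by $\sum_iw_i$ gives $\sum_i\mu_ie_i\le(\hat s/\sigma)\big(\sigma-\mu_0/(D+1)\big)$. The limit is therefore at least $D\sigma/\hat s$. □

*Proof of Theorem 1(b):* Let $D=1$. By Lemma 1, every $\hat s>s$ satisfies (6) for some $d$. This $d$ is nonempty because $(D+1)\sigma<1$. Lemma 4, with $\hat s$ close to $s$, gives the bound $R_1(\rho)-\varepsilon$.

For general $D$, put
$$\delta=\frac1{(D+1)\sigma}-1=\frac{\rho-\rho^*}{\sigma}.$$
The choice $\hat s=4\delta$, $d=(2\delta)$ satisfies (6) with equality. Lemma 4 gives the bound $L_D(\rho)-\varepsilon$.

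It remains to compare $L_D$ with $R_D$. From the quadratic term on, consecutive terms of the series in (2) have ratio at most $4s/27$. If $s<27/4$, then
$$\delta=\frac{\zeta(s)}s-1\le\frac{s/4}{1-4s/27},\qquad\text{so}\qquad\frac1s-\frac1{4\delta}\le\frac4{27}.$$
The last inequality is immediate if $s\ge27/4$. Multiplying it by $D\sigma<1$ gives $R_D(\rho)-L_D(\rho)\le4/27$. □

### D. Deterministic Auctions

The auction of [1] is deterministic. With very many agents, deterministic auctions have no bounded ratio at any capacity below $T$.

**Theorem 2.** Let $D=1$, $\gamma<T$ and $M\ge2^{\gamma+2}$. Every deterministic truthful auction has ratio at least $\theta/T$ on easy profiles.

*Proof:* Otherwise the ratio is below $\theta/(aT)$ for some $a\in(1,\theta)$. We build a profile in which one new agent bids $a$ in each slot and all other bids are $\theta$. We maintain a set $V_t$ of agents that have bid $\theta$ and had offer 1 in each of the first $t$ slots. Initially $V_0$ contains all agents.

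Take distinct $i,j\in V_{t-1}$, and suppose both bid $a$ in slot $t$. The profile can be completed to an easy one with optimum $aT$. The auction cannot then buy at cost $\theta$, so $i$ or $j$ wins. By (5), the winner has offer 1 when only the other agent bids $a$.

Averaging over pairs, there is $j\in V_{t-1}$ such that, when $j$ alone bids $a$, at least $(|V_{t-1}|-1)/2$ other members have offer 1. Use this $j$ in slot $t$, and let those members form $V_t$. Then $|V_t|+1\ge(M+1)/2^t$, so $V_{\gamma+1}$ is nonempty. This contradicts (5). □

## V. A MATCHING ONLINE AUCTION

Fix $\rho\in(\rho^*,1)$, with $\sigma$ and $s$ as in Sec. III-C, and fix a step size $\eta\in(0,1]$.

### A. The Drop Probability and the Cost Scale

For $v\ge0$, define
$$f(v)=\frac\sigma s\,\zeta\big((s-v)^+\big),\qquad g(v)=\frac\sigma s\,v+f(v)-\sigma,$$
where $x^+=\max\{x,0\}$. The function $f$ is convex, continuous and nonincreasing. It satisfies $f(0)=1/(D+1)$ and vanishes on $[s,\infty)$. Let $v_0\in(0,s)$ solve $f(v_0)=\sigma$, and put $C=s/v_0$. This constant depends only on $D$ and $\rho$.

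By (2), $g\ge0$. Moreover,

$$(b-a)^+f(b)\le g(a)\qquad\text{for all }a,b\ge0.\tag{7}$$

For $a\le b\le s$, this is (3) at the point $s-a$ with $v=b-a$. In all other cases the left side is zero.

Define
$$\Phi(\lambda,a)=\lambda\big(1+\eta(\sigma-f(a/\lambda))\big).$$
A sequence $a^1,\dots,a^T\in[D,D\theta]$ *generates* the scales $\lambda^1=D/s$ and $\lambda^{t+1}=\Phi(\lambda^t,a^t)$.

**Lemma 5.** The map $\Phi$ is positive and nondecreasing in both arguments. For $H\ge1$ and all $a,a'$,

$$\Phi(H\lambda,a)\le H\,\Phi(\lambda,a),\qquad\Phi(\lambda,a)\le(1+\eta)\,\Phi(\lambda,a').\tag{8}$$

For any generated scales, the numbers $f_t=f(a^t/\lambda^t)$ satisfy

$$\sum_t\lambda^t(f_t-\sigma)\le0,\qquad\sum_t(1-f_t)\le\rho T+\frac{\eta T}4+\frac{\ln(C\theta)}\eta.\tag{9}$$

*Proof:* Positivity holds because $0\le f\le1/2$. Monotonicity in $a$ and the first part of (8) hold because $f$ is nonincreasing. The second part follows from
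$$\frac{1+\eta\sigma}{1+\eta\sigma-\eta/2}\le\frac1{1-\eta/2}\le1+\eta.$$
For $\lambda<\lambda'$, convexity gives $\lambda'f(a/\lambda')-\lambda f(a/\lambda)\le(\lambda'-\lambda)f(0)$. Since $\eta f(0)\le1$, the map is nondecreasing in $\lambda$.

For $a\in[D,D\theta]$, we have $\Phi(D/s,a)\ge D/s$ and $\Phi(D\theta/v_0,a)\le D\theta/v_0$. By monotonicity, $\lambda^1\le\lambda^t\le C\theta\lambda^1$ for all $t$. The first sum in (9) telescopes to $(\lambda^1-\lambda^{T+1})/\eta\le0$.

Finally, $|\sigma-f_t|\le1/2$, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence
$$\ln(C\theta)\ge\ln\frac{\lambda^{T+1}}{\lambda^1}\ge\eta\sum_t(\sigma-f_t)-\frac{\eta^2T}4.$$
As $1-f_t=\rho+(\sigma-f_t)$, the second part of (9) follows. □

### B. The Auction

At the start, choose $D+1$ *reserve* agents uniformly at random and number them $0,\dots,D$. Their bids are ignored. The other agents are *regular*. Ties between bids are broken by agent index.

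For a set $Q$ of at most $D+1$ regular agents, let $a_Q^t$ be the sum of the $D$ lowest bids in slot $t$ among regular agents outside $Q$. Let $\lambda_Q^t$ be the scales generated by $a_Q^1,a_Q^2,\dots$. Thus $\lambda_Q^t$ is computed by replaying the first $t-1$ slots without $Q$. Write $c^t(Q)=\sum_{m\in Q}c_m^t$.

**Algorithm 1: the auction in slot $t$**

1. Let $Q$ be the $D+1$ cheapest regular agents, and let $\ell$ be the last of them in the bid order.
2. Independently draw $j$ uniformly from $\{1,\dots,D+1\}$ and $\omega$ uniformly from $(0,1)$. Let $k$ be the member of $Q$ with the $j$th smallest agent index.
3. If $k\ne\ell$ and $\omega\le(D+1)f\big(c^t(Q\setminus\{k\})/\lambda_Q^t\big)$, drop $k$. Otherwise drop $\ell$. The other $D$ members are *nominated*.
4. For each regular agent $m$, let $Q_m$ consist of $m$ and the $D$ cheapest other regular agents. Set $Y_m^t=0$ if $m$ has the $j$th smallest index in $Q_m$ and $\omega\le(D+1)f\big(a_{\{m\}}^t/\lambda_{Q_m}^t\big)$. Otherwise set $Y_m^t=1$.
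5. A nominee $m$ wins if $\sum_{\tau\le t}Y_m^\tau\le\gamma$. It is paid the supremum of the bids in $[1,\theta]$ with which it would have won this slot.
6. Replace the remaining nominees by distinct reserve agents, excluding reserve number $t\bmod(D+1)$. Pay each replacement $\theta$.

The variable $Y_m^t$ records an offer to $m$, whether or not $m$ is cheap enough to take it.

**Theorem 3.** Suppose $\gamma\ge\rho T+2\eta T+\ln(C\theta)/\eta$. Then Algorithm 1 is always feasible, universally truthful and individually rational. For every $\kappa$, its ratio against $\mathrm{OPT}_\kappa$ is at most

$$(1+\eta)^{(D+1)\kappa}\Big(1+\frac{(D+1)\theta}M\Big)R_D(\rho)+2\theta e^{-2\eta^2T}.$$

*Proof:* We establish three claims.

*Claim 1:* The auction is feasible, universally truthful and individually rational.

*Proof of Claim 1:* Fix all random choices, a regular agent $m$, and the others' bids. The set $Q_m$, the scale $\lambda_{Q_m}^t$ and all variables $Y_m^\tau$ are independent of $m$'s bids. As $c_m^t$ increases, $m$ passes through three ranges, some possibly empty.

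- While $m$ is among the $D$ cheapest, $Q=Q_m$, and $m$ is nominated exactly when $Y_m^t=1$.
- While $m=\ell$, again $Q=Q_m$. Now $m$ is nominated exactly when $k\ne m$ and the inequality in step 3 holds. This implies $Y_m^t=1$, and the inequality only becomes harder to satisfy as $c_m^t$ increases.
- Beyond that, $m$ is not nominated.

Thus the award of $m$ in slot $t$ is a nonincreasing function of $c_m^t$ alone. Step 5 pays its threshold, which none of $m$'s bids can affect. Truthful bidding therefore maximizes $m$'s utility in every slot simultaneously, and that utility is nonnegative. Reserve agents cannot affect the outcome and are paid at least their cost.

Every slot receives $D$ units. A regular agent wins only when $Y_m^t=1$, so step 5 enforces its capacity. A reserve agent supplies at most $T-\lfloor T/(D+1)\rfloor=\lceil\rho^*T\rceil\le\gamma$ units. □

For the next two claims, fix the profile and the reserve agents. All scales, and the shortlist $Q$ of each slot, are then deterministic.

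*Claim 2:* The expected cost of replacements is at most $2\theta e^{-2\eta^2T}\,\mathrm{OPT}_\kappa$.

*Proof of Claim 2:* Deleting more agents cannot lower the sum of the $D$ lowest bids. Monotonicity of $\Phi$ therefore gives $\lambda_{Q_m}^t\ge\lambda_{\{m\}}^t$, and so
$$\mathbb E\,Y_m^t=1-f\big(a_{\{m\}}^t/\lambda_{Q_m}^t\big)\le1-f\big(a_{\{m\}}^t/\lambda_{\{m\}}^t\big).$$
By (9), these expectations sum to at most $\gamma-\eta T$. The variables $Y_m^t$ are independent across slots. By Hoeffding's inequality, their sum exceeds $\gamma$ with probability at most $e^{-2\eta^2T}$.

In each slot, only the $D+1$ members of $Q$ can need replacement. The expected replacement cost is thus at most $(D+1)T\theta e^{-2\eta^2T}$. Finally, $(D+1)T\le2DT\le2\,\mathrm{OPT}_\kappa$. □

Let $\mathrm{OPT}'$ be the cost of an optimal schedule with capacity $\kappa$ that uses only regular agents. Put $H=(1+\eta)^{(D+1)\kappa}$.

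*Claim 3:* The expected total cost of the nominees is at most $H\,R_D(\rho)\,\mathrm{OPT}'$.

*Proof of Claim 3:* Let $o^t\in[D,D\theta]$ be that schedule's cost in slot $t$, and let $\bar\lambda^t$ be the scales generated by these costs.

Fix any set $Q$ of $D+1$ regular agents. In a slot where the schedule uses no member of $Q$, we have $a_Q^t\le o^t$. There are at most $(D+1)\kappa$ other slots. By monotonicity and (8), a bound $\lambda_Q^t\le H'\bar\lambda^t$ with $H'\ge1$ is preserved by a slot of the first kind. It loses at most a factor $1+\eta$ in a slot of the second kind. Hence $\lambda_Q^t\le H\bar\lambda^t$ for all $Q$ and $t$.

Now consider slot $t$ and its shortlist $Q$. Put $a=c^t(Q\setminus\{\ell\})\le o^t$ and $b_k=c^t(Q\setminus\{k\})$. The nominees have expected cost
$$a+\sum_{k\in Q\setminus\{\ell\}}(b_k-a)\,f(b_k/\lambda_Q^t).$$
The $D$ values of $f$ sum to less than 1, so replacing $a$ by $Ho^t$ while keeping the $b_k$ fixed can only increase this expression. Using $\lambda_Q^t\le H\bar\lambda^t$ and then (7), it is at most

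$$\begin{aligned}Ho^t+\sum_{k\ne\ell}(b_k-Ho^t)^+f\Big(\frac{b_k}{H\bar\lambda^t}\Big)&\le Ho^t+DH\bar\lambda^t\,g(o^t/\bar\lambda^t)\\&=H\,R_D(\rho)\,o^t+DH\bar\lambda^t\big(f(o^t/\bar\lambda^t)-\sigma\big).\end{aligned}$$

Sum over $t$ and apply the first part of (9). □

It remains to average over the reserve agents. A fixed optimal schedule for $\mathrm{OPT}_\kappa$ makes $DT$ purchases. Each is from a reserve agent with probability $(D+1)/M$. There are at least $DT$ regular agents, so these purchases can be moved to distinct unused regular agents, at cost at most $\theta$ each. Therefore
$$\mathbb E\,\mathrm{OPT}'\le\Big(1+\frac{(D+1)\theta}M\Big)\mathrm{OPT}_\kappa.$$
Together with Claims 1–3, this proves the theorem. □

*Proof of Theorem 1(c):* Choose $\rho'\in(\rho^*,\rho)$ with $R_D(\rho')<R_D(\rho)+\varepsilon$. Run Algorithm 1 with parameter $\rho'$ and $\eta=T^{-1/3}$. For large $T$, the assumption $\gamma\ge\rho T$ implies the capacity condition of Theorem 3. Since $M\ge(D+1)(T+2)$, the bound of that theorem tends to $R_D(\rho')$. □

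## VI. NUMERICAL CONSEQUENCES

**A day of hourly slots.** The setting of [1] has $T\le24$ and thousands of batteries, many of which are needed in each slot. Take $T=24$ and $D\ge24$, with $M\ge26(D+1)$ as in Sec. III. Every capacity $\gamma\le23$ is then below the threshold. For $\gamma\le3$, Theorem 1(a) gives a ratio of at least $1+0.4(\theta-1)$. For comparison, an auction that ignores all bids and buys exactly $D$ units per slot has ratio at most $\theta$.

**The ratio 2.** For $D=1$, we have $R_1(\rho)=2$ exactly when $s=1-\rho$, that is, when $\zeta(1-\rho)=1/2$. The series in (2) gives $\zeta(0.446)<1/2$. The sequence $d=(0.224,0.112)$ gives $\zeta(0.448)>1/2$. The critical capacity fraction therefore lies between $0.552$ and $0.554$. Below it, no truthful auction is 2-competitive for large $\theta$. Above it, Algorithm 1 is 2-competitive against $\mathrm{OPT}_\kappa$ for fixed $\theta$ and $\kappa$ and sufficiently long horizons.

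**The value of randomization.** Let $D=1$, $\theta=T^2$, $M=2^{T+1}$ and $\gamma=\lceil\rho T\rceil$, with $\rho\in(1/2,1)$ and $\kappa$ fixed. For large $T$, every deterministic truthful auction has ratio at least $T$ by Theorem 2. Theorem 3, with the parameters used in the proof of Theorem 1(c), gives a universally truthful auction with ratio $R_1(\rho)+o(1)$ against $\mathrm{OPT}_\kappa$.

## VII. CONCLUSIONS

A constant ratio such as that of [1] cannot be combined with truthfulness over the whole horizon unless batteries last more than a $D/(D+1)$ fraction of it. For unit bids, long horizons and a benchmark with bounded use per battery, any larger fraction suffices. In that regime we determined the optimal ratio for large cost spread, exactly for $D=1$ and within an additive $4/27$ for all $D$. The exact constant for $D\ge2$ remains open, as does the best deterministic ratio above the threshold with polynomially many agents.
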